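# STRONG CONVERGENCE OF INERTIAL EXTRAGRADIENT ALGORITHMS FOR MONOTONE VARIATIONAL INEQUALITIES: AN EQUIVALENCE THEOREM AND THE ROLE OF SYMMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study norm convergence of the self-adaptive inertial Tseng algorithm for a solvable variational inequality with a monotone Lipschitz operator in a real Hilbert space. In a parameter range containing that of Luo and Tan, the algorithm converges in norm from every starting point if and only if the proximal point algorithm does. We then characterize the groups of linear isometries that force norm convergence for every such problem invariant under them. Oddness is one case, and a compact group has this effect exactly when its fixed subspace is finite-dimensional. For convex minimization, the equivalence extends to FISTA with inertia $(n-1)/(n+a-1)$ and $a>3$. It fails at $a=3$: Nesterov's method need not converge in norm for an even convex function with Lipschitz gradient.

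2020 *Mathematics Subject Classification.* 47H05, 47J20, 47J25, 90C25.

*Key words and phrases.* Variational inequality, inertial algorithm, strong convergence, proximal point algorithm, odd operator, Nesterov acceleration.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$ and let $A:H\to H$. The variational inequality problem (VIP) asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge 0,\quad \forall x\in C. \tag{1.1}$$

We write $\Omega$ for its solution set. If $A$ is monotone and $L$-Lipschitz, $\Omega\neq\emptyset$ and $0<\lambda<1/L$, then Korpelevich's method [1],

$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n),$$

converges weakly to a solution. So does Tseng's method [2], which replaces the second projection by an explicit correction. Luo and Tan [3] combined Tseng's method with the inertial term of [4] and an Armijo-type rule. We recall their algorithm without its stopping test.

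---
**Algorithm 1**

**Initialization:** Fix $\gamma>0$, $l,\mu\in(0,1)$ and a nondecreasing sequence $\{\alpha_n\}\subset[0,\alpha]$, where $\alpha<1$. Pick $x_0,x_1\in H$.

**Step 1.** Put $w_n=x_n+\alpha_n(x_n-x_{n-1})$.

**Step 2.** Take the largest $\lambda_n\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y_n=P_C(w_n-\lambda_nAw_n)$ satisfies $\lambda_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|$.

**Step 3.** Put $x_{n+1}=y_n-\lambda_n(Ay_n-Aw_n)$ and repeat.

---

The conclusion of [3], stated for pseudo-monotone $A$, $\mu\le1/3$ and $\alpha\le\sqrt5-2$, is weak convergence. The experiments there compare inertial parameters by errors measured in norm, and two of the three test problems have an odd operator on a symmetric box. This raises two questions in infinite dimensions. Can the inertia or the step size rule decide whether convergence is strong? Which symmetries make it strong?

Most of what is known concerns the proximal point algorithm [5]. Güler [6] showed that it may converge only weakly, by transferring Baillon's example [7] from the subgradient flow; see [8, 9] for projection methods. Güler's transfer is for subdifferentials. The transfer theorems known to us for other monotone operators [10, 11, 12] use square-summable step sizes, whereas the steps of Algorithm 1 stay away from zero.

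On the positive side, Bruck [13] proved strong convergence of the subgradient flow of an even convex function. Baillon, Bruck and Reich [14] and Brézis and Lions [15] obtained strong convergence for odd averaged maps and for resolvents of odd monotone operators. These arguments rely on nonexpansive iteration maps, which Algorithm 1 does not provide. For the accelerated gradient flow with damping $a/t$ and $a>3$, evenness also gives strong convergence [16]. For Nesterov's method [17] and FISTA [18], weak convergence was proved in [19] when $a>3$. Convergence of the iterates of Nesterov's method at the critical value $a=3$, weak in infinite dimensions, was obtained recently in [20, 21].

In (a) and (b) below, $A$ is monotone and Lipschitz on $H$, $\Omega\ne\emptyset$, and

$$\alpha(1+\alpha)<\frac{1-\mu^2}{1+\mu^2}(1-\alpha)^2. \tag{1.2}$$

All parameters allowed in [3] satisfy (1.2). We prove the following.

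(a) Algorithm 1 converges strongly from all starting points if and only if the proximal point algorithm does (Theorem 3.5). Hence this property does not depend on $\gamma$, $l$, $\mu$ or $\{\alpha_n\}$. The theorem also covers Korpelevich's method and, for cocoercive operators, the forward-backward method.

(b) A group of linear isometries forces strong convergence for all problems invariant under it if and only if it has no *escaping sequence* (Definition 2.2 and Theorem 3.8). This condition involves only the inner products $\langle u,gu'\rangle$. The group $\{I,-I\}$ satisfies it.

(c) For convex minimization with a minimizer and step size at most $1/L$, the equivalence in (a) holds for FISTA when $a>3$ (Theorem 3.10). At $a=3$, and for Nesterov's original parameters, both the equivalence and strong convergence for even functions fail (Theorem 3.11).

The idea behind (a) is that, after a change of variable and of time, all these algorithms solve one differential inclusion with a square-integrable error inside the operator. Two such solutions separate by no more than their remaining energies allow. Our results need monotonicity: Example 4.4 shows that oddness does not suffice for pseudo-monotone operators.

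Section 2 collects definitions and known lemmas. Section 3 contains the theorems and their proofs, and Section 4 gives examples.

## 2. Preliminaries

Let $B:H\rightrightarrows H$ be maximal monotone with $\Omega:=B^{-1}(0)\ne\emptyset$, and put $J_r=(I+rB)^{-1}$ for $r>0$. The VIP with monotone Lipschitz $A$ is the case $B=A+N_C$, where $N_C$ is the normal cone. We use the following standard facts [22]. The set $\Omega$ is closed and convex. The maps $J_r$ and $I-J_r$ are nonexpansive. If $x_n\rightharpoonup x$ and $x_n-J_1x_n\to0$, then $x\in\Omega$.

For $\varepsilon\ge0$, the enlargement of $B$ is

$$B^\varepsilon y=\{v:\ \langle v-v',y-y'\rangle\ge-\varepsilon\ \text{ whenever } v'\in By'\}.$$

**Definition 2.1.** The operator $B$ has *property (N)* if $\{J_1^nx\}$ converges in norm for every $x\in H$.

**Definition 2.2.** Let $G$ be a group of linear isometries of $H$ onto itself. We call $B$ *$G$-equivariant* if $B(gx)=gBx$ for all $g\in G$ and $x\in H$. We call the VIP *$G$-invariant* if $Ag=gA$ and $gC=C$ for all $g\in G$; then $A+N_C$ is $G$-equivariant.

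A sequence $\{u_k\}$ of unit vectors is *escaping* for $G$ if there are numbers $\epsilon_k\to0$ such that, for all $g\in G$ and $k<m$,

$$|\langle u_k,gu_m\rangle|\le\epsilon_k, \tag{2.1}$$

$$\langle u_m,gu_m\rangle\ge\max\{0,\langle u_k,gu_k\rangle\}-\epsilon_k. \tag{2.2}$$

Every subsequence of an escaping sequence is escaping. Taking $g=I$ in (2.1) shows that $u_k\rightharpoonup0$.

**Lemma 2.3.** [23] *If $v\in B^\varepsilon y$ and $\tilde v\in B^{\tilde\varepsilon}\tilde y$, then $\langle v-\tilde v,y-\tilde y\rangle\ge-(\sqrt\varepsilon+\sqrt{\tilde\varepsilon})^2$.*

**Lemma 2.4.** [24] *Let $z:[0,\infty)\to H$. Suppose that $\lim_{t\to\infty}\|z(t)-q\|$ exists for every $q\in\Omega$, and that all weak sequential cluster points of $z(t)$ as $t\to\infty$ lie in $\Omega$. Then $z(t)$ converges weakly to a point of $\Omega$.*

**Lemma 2.5.** [6, 18] *Let $F$ be proper, lower semicontinuous and convex with $\min F=0$, and let $B=\partial F$.*

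(i) *For $q\in H$, the sequence $\{F(J_r^kq)\}_{k\ge1}$ is nonincreasing and summable. For $x\in\operatorname{dom}F$ and $k\ge1$,*

$$\|J_r^kq-x\|^2\le\|q-x\|^2+2rk\big(F(x)-F(J_r^kq)\big),\qquad \|q-J_r^kq\|^2\le rk\big(F(q)-F(J_r^kq)\big).$$

(ii) *Let $F=f+\varphi$, where $f$ is convex with $L$-Lipschitz gradient and $\varphi$ is proper, lower semicontinuous and convex. If $0<\lambda\le1/L$ and $x^+=\operatorname{prox}_{\lambda\varphi}(w-\lambda\nabla f(w))$, then*

$$2\lambda F(x^+)+\|x^+-x\|^2\le2\lambda F(x)+\|w-x\|^2,\quad\forall x\in H.$$

## 3. Main Results

In this section $B$ is maximal monotone and $\Omega\neq\emptyset$. We work with the inertial form [26, 27] of the hybrid proximal extragradient method of Solodov and Svaiter [25].

---
**Algorithm 2**

**Initialization:** Fix $0<\underline\lambda\le\overline\lambda$, $\mu\in[0,1)$, $\kappa\in(0,1]$ and a nondecreasing sequence $\{\alpha_n\}\subset[0,\alpha]$, where $\alpha(1+\alpha)<\kappa(1-\alpha)^2$. Pick $x_0,x_1\in H$.

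**Step 1.** Put $w_n=x_n+\alpha_n(x_n-x_{n-1})$.

**Step 2.** Find $\lambda_n\in[\underline\lambda,\overline\lambda]$, $\varepsilon_n\ge0$, $y_n\in H$ and $v_n\in B^{\varepsilon_n}y_n$ such that $x_{n+1}=w_n-\lambda_nv_n$ satisfies

$$D_n:=\|w_n-y_n\|^2-\|x_{n+1}-y_n\|^2-2\lambda_n\varepsilon_n\ge\max\big\{(1-\mu^2)\|w_n-y_n\|^2,\ \kappa\|x_{n+1}-w_n\|^2\big\}, \tag{3.1}$$

and repeat.

---

An *instance* of Algorithm 2 is a choice of the parameters together with a rule for Step 2. The initialization forces $\alpha<1/3$. The first bound in (3.1) implies the second with $\kappa=(1-\mu)/(1+\mu)$.

The iteration $x_{n+1}=J_rx_n$ is an instance. So are Korpelevich's method, with $\mu=\lambda L<1$ [28], and the forward-backward method for a $\beta$-cocoercive operator, with $\mu^2=\lambda/(2\beta)<1$ [29].

**Lemma 3.1.** *If $A$ is monotone and $L$-Lipschitz on $H$ and (1.2) holds, then Algorithm 1 is an instance of Algorithm 2 for $B=A+N_C$.*

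*Proof.* Every step $\lambda\le\mu/L$ passes the test, so $\min\{\gamma,\mu l/L\}\le\lambda_n\le\gamma$. We take $\varepsilon_n=0$ and

$$v_n=\frac{w_n-x_{n+1}}{\lambda_n}=Ay_n+\frac{w_n-\lambda_nAw_n-y_n}{\lambda_n}\in By_n.$$

The vector $x_{n+1}-y_n=\lambda_n(Aw_n-Ay_n)$ has norm at most $\mu\|w_n-y_n\|$, and its inner product with $w_n-y_n$ is nonnegative. Hence $\|x_{n+1}-w_n\|^2\le(1+\mu^2)\|w_n-y_n\|^2$, and (3.1) holds with $\kappa=(1-\mu^2)/(1+\mu^2)$. □

By a *path* we mean a locally absolutely continuous curve $z:[0,\infty)\to H$, given together with measurable functions $e$ and $\varepsilon\ge0$, such that

$$v:=-\dot z\in B^{\varepsilon}(z-e)\ \text{ a.e.},\qquad E(z):=\int_0^\infty\rho^2\,dt<\infty,\quad\text{where }\rho^2=\|v\|^2+\|e\|^2+\varepsilon.$$

We write

$$E_s=\int_s^\infty\rho^2\,dt,\qquad \mathcal D(z)=\int_0^\infty(\langle v,e\rangle-\varepsilon)\,dt.$$

Each $q\in\Omega$ is a constant path with energy zero.

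**Lemma 3.2.** *Let $z$ and $\tilde z$ be paths.*

(i) *For all $t\ge0$, $\ \|z(t)-\tilde z(t)\|^2\le\|z(0)-\tilde z(0)\|^2+4E(z)+4E(\tilde z)$.*

(ii) *If $z(0)=\tilde z(0)$ and $\mathcal D(\tilde z)\ge cE(\tilde z)$ with $0<c\le1$, then $E(\tilde z)\le9c^{-2}E(z)$.*

*Proof.* By Lemma 2.3, almost everywhere,

$$\begin{aligned}\frac12\frac{d}{dt}\|z-\tilde z\|^2&\le-\langle v-\tilde v,e-\tilde e\rangle+(\sqrt\varepsilon+\sqrt{\tilde\varepsilon})^2\\&\le-(\langle\tilde v,\tilde e\rangle-\tilde\varepsilon)+\rho^2+2\rho\tilde\rho.\end{aligned}$$

The last expression is at most $(\rho+\tilde\rho)^2$, which gives (i). In case (ii), integration over $[0,\infty)$ gives $cE(\tilde z)\le E(z)+2\sqrt{E(z)E(\tilde z)}$. Either $E(\tilde z)\le E(z)$, or the right side is at most $3\sqrt{E(z)E(\tilde z)}$. Both alternatives give (ii). □

**Lemma 3.3.** *Every path satisfies $\|z(t+h)-z(t)\|^2\le hE_t$ and $z(t)-J_1z(t)\to0$. Moreover, $\|z(t)-q\|$ converges for each $q\in\Omega$, and $z(t)$ converges weakly to a point of $\Omega$.*

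*Proof.* The first bound is the Cauchy–Schwarz inequality. Put $y=z-e$ and $u=y-J_1y\in BJ_1y$. Then $\langle v-u,u\rangle\ge-\varepsilon$, so $\|u\|\le\|v\|+\sqrt\varepsilon$ and $\|z-J_1z\|\le\sqrt3\,\rho$ almost everywhere. Thus $\|z-J_1z\|$ is square integrable and uniformly continuous, and it tends to zero.

Lemma 3.2(i) gives $\|z(t)-q\|^2\le\|z(s)-q\|^2+4E_s$ for $s\le t$ and $q\in\Omega$. Hence $\|z(t)-q\|$ converges, and Lemma 2.4 applies. □

To remove the inertia we use the weights of Attouch and Cabot [30]. Put

$$\beta_n=\sum_{j\ge n}\alpha_n\cdots\alpha_j,\qquad\theta_n=1+\beta_{n+1},\qquad T_n=\sum_{1\le j<n}\theta_j\lambda_j.$$

Then $\beta_n=\alpha_n\theta_n$ and $1/(1-\alpha_n)\le\theta_n\le1/(1-\alpha)$.

**Lemma 3.4.** *For every run $\{x_n\}$ of Algorithm 2 there is a path $z$ with*

$$\max_{T_n\le t\le T_{n+1}}\|z(t)-x_n\|\to0.$$

*If $x_0=x_1$, then also $z(0)=x_1$ and $\mathcal D(z)\ge cE(z)$, where $c\in(0,1]$ depends only on $\underline\lambda,\overline\lambda,\mu,\kappa,\alpha$.*

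*Proof.* Put $d_n=x_n-x_{n-1}$ and $z_n=x_n+\beta_nd_n=w_n+\beta_{n+1}\alpha_nd_n$. Since $x_{n+1}-w_n=d_{n+1}-\alpha_nd_n$, we have

$$z_{n+1}-z_n=\theta_n(x_{n+1}-w_n)=-\theta_n\lambda_nv_n.$$

Let $z$ be piecewise linear with $z(T_n)=z_n$. On $(T_n,T_{n+1})$ we have $v=v_n$, and we set $e=z-y_n$ and $\varepsilon=\varepsilon_n$ there. With $\omega_n=\beta_n(1+\beta_n)$,

$$\begin{aligned}\Delta_n&:=2\int_{T_n}^{T_{n+1}}(\langle v,e\rangle-\varepsilon)\,dt=\|z_n-y_n\|^2-\|z_{n+1}-y_n\|^2-2\theta_n\lambda_n\varepsilon_n\\&=\theta_n\big[D_n-\beta_{n+1}(\|d_{n+1}\|^2-\alpha_n^2\|d_n\|^2)\big]\\&=\theta_nD_n-\beta_n(1+\alpha_n)\|d_n\|^2+\omega_n\|d_n\|^2-\omega_{n+1}\|d_{n+1}\|^2.\end{aligned}$$

Let $\kappa'=\alpha(1+\alpha)/(1-\alpha)^2$ and $\delta=1-\kappa'/\kappa>0$. From (3.1) and the inequality $\|d_{n+1}-\alpha_nd_n\|^2\ge(1-\alpha_n)(\|d_{n+1}\|^2-\alpha_n\|d_n\|^2)$ we obtain

$$\theta_nD_n\ge\delta D_n+\kappa'\|d_{n+1}\|^2-\kappa'\beta_n(1-\alpha_n)\|d_n\|^2.$$

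Since $\kappa'\le1$,

$$\beta_n\big[1+\alpha_n+\kappa'(1-\alpha_n)\big]\le\frac{\alpha}{1-\alpha}\big[1+\alpha+\kappa'(1-\alpha)\big]=\kappa'.$$

Therefore $\Delta_n\ge\delta D_n+(\kappa'-\omega_{n+1})\|d_{n+1}\|^2-(\kappa'-\omega_n)\|d_n\|^2$. As $0\le\omega_n\le\alpha/(1-\alpha)^2\le\kappa'$, summation gives

$$\sum_{n\le N}\Delta_n\ge\delta\sum_{n\le N}D_n-\|d_1\|^2. \tag{3.2}$$

For $q\in\Omega$ we have $\langle v,z-e-q\rangle\ge-\varepsilon$, so the left side of (3.2) is at most $\|z_1-q\|^2$. Hence $\sum D_n<\infty$.

By (3.1), the quantities $\|v_n\|^2$, $\|w_n-y_n\|^2$ and $\varepsilon_n$ are $O(D_n)$, and $\|d_{n+1}\|\le\alpha\|d_n\|+\sqrt{D_n/\kappa}$. Also $\|e\|\le\|w_n-y_n\|+\|d_n\|+\|d_{n+1}\|$ on $(T_n,T_{n+1})$. It follows that

$$E(z)+\sum_n\|d_n\|^2\le K\Big(\|d_1\|^2+\sum_nD_n\Big), \tag{3.3}$$

where $K$ depends only on $\underline\lambda,\overline\lambda,\mu,\kappa,\alpha$. This proves the first assertion. The second follows from (3.2) and (3.3) with $d_1=0$. □

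**Theorem 3.5.** *Let $B$ be maximal monotone with $\Omega\ne\emptyset$. The following are equivalent.*

(i) *$B$ has property (N).*

(ii) *Some instance of Algorithm 2 converges strongly whenever $x_0=x_1$.*

(iii) *Every path converges strongly.*

(iv) *Every instance of Algorithm 2 converges strongly for all $x_0,x_1\in H$.*

*Whether or not these hold, every run of Algorithm 2 converges weakly to a point of $\Omega$ and satisfies, for each $r>0$,*

$$\lim_{n\to\infty}\ \sup_{m\ge n}\big\|x_m-J_r^{\lfloor(T_m-T_n)/r\rfloor}x_n\big\|=0. \tag{3.4}$$

*Proof.* The implications (iv)⇒(i)⇒(ii) are immediate, and (iii)⇒(iv) follows from Lemma 3.4.

Fix any instance and any path $z$. For $s\ge0$, start the instance at $x_0=x_1=z(s)$, and let $\tilde z_s$ be the path given by Lemma 3.4. Lemma 3.2, applied to $z(s+\cdot)$ and $\tilde z_s$, gives

$$E(\tilde z_s)\le9c^{-2}E_s,\qquad\sup_{t\ge0}\|z(s+t)-\tilde z_s(t)\|^2\le40c^{-2}E_s. \tag{3.5}$$

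Thus $z$ is an almost-orbit of the instance, in the sense of [11]. For the instance in (ii), each $\tilde z_s$ converges strongly. Since $E_s\to0$, the curve $z$ is Cauchy at infinity. This proves (ii)⇒(iii).

Weak convergence follows from Lemmas 3.3 and 3.4. For (3.4), apply (3.5) to the path of the run, with $s=T_n$ and the instance $x\mapsto J_rx$. Then $\|\tilde z_s(t)-J_r^{\lfloor t/r\rfloor}z(s)\|^2\le rE(\tilde z_s)$. It remains to use $z(T_m)-x_m\to0$ and the nonexpansiveness of $J_r$. □

We turn to symmetry. Part (i) of the next lemma gives the mode of convergence used in concentration compactness [31]. For $g=-I$, inequality (3.7) is the device of [14].

**Lemma 3.6.** *Let $B$ be $G$-equivariant, and let $z$ be a path with weak limit $p$.*

(i) *For every $x\in H$, $\ \sup_{g\in G}|\langle z(t)-p,gx\rangle|\to0$ as $t\to\infty$.*

(ii) *If $z$ does not converge strongly, then $G$ has an escaping sequence.*

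*Proof.* The set $\Omega$ is $G$-invariant, so its element of least norm is fixed by $G$. After a translation by this element, we may assume $0\in\Omega$. Then

$$\eta(s):=4E_s+\sup_{t,t'\ge s}\big|\|z(t)\|^2-\|z(t')\|^2\big|\to0.$$

Put $\zeta(t)=z(t)-p$. Apply Lemma 3.2(i) to $z(s+\cdot)$ and a constant $q\in\Omega$, and then to the paths $z(s+\cdot)$ and $gz(t+\cdot)$. Expanding the squares, we find for $t\ge s$ and $h\ge0$ that

$$\langle\zeta(t),q\rangle\ge\langle\zeta(s),q\rangle-\eta(s), \tag{3.6}$$

$$\langle z(s+h),gz(t+h)\rangle\ge\langle z(s),gz(t)\rangle-\eta(s). \tag{3.7}$$

(i) Let $t_m\to\infty$. We claim that $\langle\zeta(t_m),q_m\rangle\to0$ for every bounded sequence $\{q_m\}\subset\Omega$. We may assume $q_m\rightharpoonup q$. Letting $t\to\infty$ in (3.6) gives $\langle\zeta(t_m),q_m\rangle\le\eta(t_m)$. For fixed $s$, (3.6) also gives

$$\liminf_m\langle\zeta(t_m),q_m\rangle\ge\langle\zeta(s),q\rangle-\eta(s).$$

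The right side tends to zero as $s\to\infty$, which proves the claim.

Now take any $g_m\in G$. Along a subsequence, $g_mz(t_m)\rightharpoonup q$ and $g_mp\rightharpoonup q'\in\Omega$. Since $J_1$ commutes with $G$, Lemma 3.3 gives $(I-J_1)g_mz(t_m)\to0$, so $q\in\Omega$. By the claim,

$$\|q-q'\|^2=\lim_m\langle\zeta(t_m),g_m^{-1}q-g_m^{-1}q'\rangle=0.$$

Hence $g_m\zeta(t_m)\rightharpoonup0$ for all choices of $t_m$ and $g_m$, which is (i).

(ii) By (i) with $x=p$, we may replace $z$ by $\zeta$ in (3.7) at the cost of a uniformly small error. So there is a function $\eta'(s)\to0$ such that

$$\langle\zeta(s+h),g\zeta(t+h)\rangle\ge\langle\zeta(s),g\zeta(t)\rangle-\eta'(s)\qquad(t\ge s,\ h\ge0,\ g\in G). \tag{3.8}$$

Given $s>0$, use (i) to choose $t\ge s$ with $\sup_g|\langle\zeta(s),g\zeta(t)\rangle|\le1/s$. By Lemma 3.3, $\zeta(t+h)-\zeta(s+h)\to0$ as $h\to\infty$. Letting first $h\to\infty$ and then $s\to\infty$ in (3.8), we get

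$$\liminf_{h\to\infty}\ \inf_{g\in G}\langle\zeta(h),g\zeta(h)\rangle\ge0. \tag{3.9}$$

By (i) again, there are times $s_k\uparrow\infty$ with $\sup_g|\langle\zeta(s_k),g\zeta(s_m)\rangle|\le1/k$ for $m>k$. The norms $\|\zeta(t)\|$ have a positive limit. Hence the vectors $u_k=\zeta(s_k)/\|\zeta(s_k)\|$, for large $k$, satisfy (2.1). They satisfy (2.2) by (3.9) and by (3.8) with $t=s$. □

The converse uses an itinerary along quarter circles, as in Hundal's example [8]. Here the construction must be $G$-invariant and must tolerate the errors $\epsilon_k$.

**Lemma 3.7.** *If $G$ has an escaping sequence, then there is a $G$-invariant convex function $f$, with $1$-Lipschitz gradient and minimizer $0$, such that $\nabla f$ does not have property (N).*

*Proof.* After enlarging the $\epsilon_k$ and passing to a subsequence, we may assume that they are positive and nonincreasing, with $6\pi\sum\epsilon_k\le1/16$. Put $\chi_k(g)=\langle u_k,gu_k\rangle$ and

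$$\xi_k(t)=(\cos t)\,u_k+(\sin t)\,u_{k+1},\qquad0\le t\le\pi/2.$$

We claim that

$$\langle\xi_k'(s),g\xi_m(t)\rangle\ge-4\epsilon_k\quad\text{if } m>k,\text{ or if } m=k\text{ and }t\ge s. \tag{3.10}$$

Expand the inner product into four terms. By (2.1), each term with two different indices is at least $-\epsilon_k$. If $m=k+1$, the only remaining term is $\cos s\cos t\,\chi_{k+1}(g)\ge-\epsilon_k$. If $m=k$, the two remaining terms have sum

$$\sin(t-s)\,\chi_{k+1}(g)+\sin s\cos t\,\big(\chi_{k+1}(g)-\chi_k(g)\big)\ge-2\epsilon_k$$

by (2.2). This proves (3.10).

Divide the $k$th arc into equal parts of angle $\delta_k\le\epsilon_k$. List all division points in order as $a_0=u_1,a_1,a_2,\dots$, and put

$$Q_j=\overline{\operatorname{conv}}\,\{ga_i:\ g\in G,\ i\ge j\}.$$

These sets decrease and are $G$-invariant. They contain $0$ because $u_k\rightharpoonup0$.

Suppose $a_{j-1}=\xi_k(s-\delta_k/2)$ and $a_j=\xi_k(s+\delta_k/2)$. Then $a_j-a_{j-1}=2\sin(\delta_k/2)\,\xi_k'(s)$ and $\langle\xi_k'(s),a_j\rangle\le\delta_k/2+\epsilon_k\le2\epsilon_k$. So (3.10) yields

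$$\langle a_j-a_{j-1},x-a_j\rangle\ge-6\delta_k\epsilon_k,\quad\forall x\in Q_j.$$

Define $b_0=a_0$ and $b_j=P_{Q_j}b_{j-1}$. Take $x=b_j$ above and add the inequality $\langle b_j-b_{j-1},a_j-b_j\rangle\ge0$. This gives

$$\|a_j-b_j\|^2\le\|a_{j-1}-b_{j-1}\|^2+12\delta_k\epsilon_k.$$

The $k$th arc contributes $6\pi\epsilon_k$ in total, so $\|a_j-b_j\|\le1/4$ for all $j$. Since $0\in Q_j$, we also have $\|b_j\|\le1$ and $\|b_j-b_{j-1}\|\le1$.

Let

$$f=\frac12\sum_{j\ge1}c_j\operatorname{dist}^2(\cdot,Q_j),\qquad\nabla f=\sum_{j\ge1}c_j(I-P_{Q_j}),$$

where $c_1=1/2$ and the numbers $0<c_{j+1}\le c_j/2$ are still to be chosen. Fix $j$ and put $p_n=b_j+(1+c_j)^{-n}(b_{j-1}-b_j)$. These points lie in $Q_{j-1}$ and in the unit ball, and $P_{Q_j}p_n=b_j$. Consequently $\|p_n+\nabla f(p_n)-p_{n-1}\|\le2c_{j+1}$. For $J=(I+\nabla f)^{-1}$ it follows that

$$\|J^nb_{j-1}-b_j\|\le(1+c_j)^{-n}+2nc_{j+1}.$$

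Given $c_j$, choose first $n_j$ and then $c_{j+1}$ so that the right side is at most $2^{-j-2}$ at $n=n_j$. Since $J$ is nonexpansive, $\|J^{n_1+\dots+n_j}u_1-a_j\|\le1/2$ for all $j$. The orbit therefore passes within $1/2$ of each $u_k$ in turn. As $\|u_k-u_{k+1}\|\to\sqrt2$, it is not Cauchy. □

**Theorem 3.8.** *Let $G$ be any group of linear isometries of $H$ onto itself, and fix parameters of Algorithm 1 satisfying (1.2). The following are equivalent.*

(i) *$G$ has no escaping sequence.*

(ii) *Every $G$-equivariant maximal monotone operator with a zero has property (N).*

(iii) *Algorithm 1 converges strongly from all starting points for every solvable $G$-invariant VIP whose operator is monotone and Lipschitz on $H$.*

*Proof.* Lemma 3.6(ii) and Theorem 3.5 give (i)⇒(ii). Lemma 3.1 and Theorem 3.5 give (ii)⇒(iii). If (i) fails, take $C=H$ and $A=\nabla f$ with $f$ from Lemma 3.7. Then Theorem 3.5 shows that (iii) fails. □

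**Corollary 3.9.** (i) *The conditions of Theorem 3.8 hold if $I-U$ has closed range and finite-dimensional kernel for some $U\in G$. In particular, under (1.2), Algorithm 1 converges strongly whenever $C=-C$ and $A$ is odd, monotone and Lipschitz on $H$.*

(ii) *If $G$ is compact in the strong operator topology, the conditions hold if and only if the subspace fixed by $G$ is finite-dimensional.*

*Proof.* (i) Let $P$ be the projection onto $\ker(I-U)$. There is a constant $K$ with $\|x\|\le K\|(I-U)x\|+\|Px\|$ for all $x$. Suppose that $\{u_k\}$ is escaping, and put $h_k=\sum_{j=0}^{N-1}U^ju_k$. Then $Ph_k\to0$ and $\|(I-U)h_k\|\le2$, so $\limsup\|h_k\|\le2K$. But (2.2) gives $\liminf\|h_k\|^2\ge N$, which is impossible for large $N$. In the odd case take $U=-I$ and note that $0\in\Omega$.

(ii) An infinite orthonormal sequence of fixed vectors is escaping. Conversely, suppose that the projection $P=\int_Gg\,dg$ onto the fixed subspace has finite rank and that $\{u_k\}$ is escaping. Here $dg$ is the normalized Haar measure. Fix $k$ with $\epsilon_k<1/2$. By (2.2), for $m>k$,

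$$\|Pu_m\|^2=\int_G\langle u_m,gu_m\rangle\,dg\ge\int_G\max\Big\{0,\langle u_k,gu_k\rangle-\frac12\Big\}dg-\epsilon_{m-1}.$$

The last integral is positive, while $Pu_m\to0$. This is a contradiction. □

For convex minimization, the inertia may tend to one. Let $F=f+\varphi$ and $0<\lambda\le1/L$ be as in Lemma 2.5(ii), with the minimum of $F$ attained and normalized to zero. FISTA is the iteration

$$w_n=x_n+\frac{t_n-1}{t_{n+1}}(x_n-x_{n-1}),\qquad x_{n+1}=\operatorname{prox}_{\lambda\varphi}(w_n-\lambda\nabla f(w_n)), \tag{3.11}$$

started at $x_0=x_1\in\operatorname{dom}F$. The choice $t_n=(n+a-2)/(a-1)$ gives the inertia $\alpha_n=(n-1)/(n+a-1)$.

**Theorem 3.10.** *Let $F$ and $\lambda$ be as above, and let $t_n=(n+a-2)/(a-1)$ with $a>3$. Then (3.11) converges strongly from every starting point if and only if $\partial F$ has property (N).*

*Proof.* We start from the energy estimates of [19]. Put

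$$d_n=x_n-x_{n-1},\quad z_n=x_n+(t_n-1)d_n,\quad F_n=2\lambda F(x_n),\quad W_n=F_n+\|d_n\|^2.$$

With $\delta=(a-3)/(a-1)$, we have $t_{n+1}^2-t_n^2\le(1-\delta)t_{n+1}$. Let $q\in\operatorname{dom}F$. Lemma 2.5(ii), used at $x=x_n+(q-x_n)/t_{n+1}$ and at $x=x_n$, gives $W_{n+1}\le W_n$ and

$$t_{n+1}^2F_{n+1}+\|z_{n+1}-q\|^2\le t_n^2F_n+\|z_n-q\|^2-\delta t_{n+1}F_n+2\lambda t_{n+1}F(q),$$

$$t_{n+1}^2W_{n+1}\le t_n^2W_n+t_{n+1}F_n-t_n\|d_n\|^2.$$

Set $V_n=t_n^2(F_n+\delta W_n/2)$ and $c=\delta/(2a-2)$. Since $n/(a-1)\le t_n\le n$,

$$V_{n+1}+\|z_{n+1}-q\|^2\le V_n+\|z_n-q\|^2-cnW_n+4\lambda nF(q). \tag{3.12}$$

Taking $q\in\Omega$ shows that $\sum nW_n<\infty$. As $W_n$ is nonincreasing, $n^2W_n\to0$. In particular, $z_n-x_n\to0$.

We now let the comparison point move. Suppose $q_{n+1}=J_r^nq_n$, and put $\Phi_n=F(q_n)$. For any $\eta>0$, Lemma 2.5(i) gives

$$\begin{aligned}\|z_n-q_{n+1}\|^2-\|z_n-q_n\|^2&=\|x_n-q_{n+1}\|^2-\|x_n-q_n\|^2+2(t_n-1)\langle d_n,q_n-q_{n+1}\rangle\\&\le2rn\big(F(x_n)-\Phi_{n+1}\big)+\eta n\|d_n\|^2+\frac r\eta n^2(\Phi_n-\Phi_{n+1}).\end{aligned}$$

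Combine this with (3.12) at $q=q_{n+1}$. The quantity $M_n=V_n+\|z_n-q_n\|^2+(r/\eta)n^2\Phi_n$ then satisfies

$$M_{n+1}-M_n\le\Big(\frac r\lambda+\eta-c\Big)nW_n+\Big(4\lambda-2r+\frac{3r}\eta\Big)n\Phi_{n+1}. \tag{3.13}$$

Suppose that (N) holds. Choose $\eta=3$ and $r=4\lambda$, so that the second coefficient vanishes. Start the comparison at time $N$ with $q_N=x_N$. Then $M_N=O(N^2W_N)$, and

$$\sup_{n\ge N}\|z_n-q_n\|^2\le M_N+7\sum_{n\ge N}nW_n\to0\qquad(N\to\infty).$$

For each $N$, the sequence $\{q_n\}$ converges strongly by Theorem 3.5. Hence $\{z_n\}$ and $\{x_n\}$ are Cauchy.

Conversely, suppose that (3.11) always converges strongly. Choose $\eta=c/2$ and $r=\lambda c/2$, so that the first coefficient in (3.13) vanishes. Given $x\in H$ and $k\ge1$, start at $x_0=x_1=q_1=J_r^kx$. The term $n\Phi_{n+1}$ is at most the sum of the values of $F$ over the $n$ proximal steps leading to $q_{n+1}$. Therefore

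$$\sup_n\|z_n-q_n\|^2\le K\sum_{j\ge k}F(J_r^jx),$$

with $K$ independent of $k$. The right side tends to zero as $k\to\infty$, and $z_n$ converges strongly to a point of $\Omega$. So $\inf_j\operatorname{dist}(J_r^jx,\Omega)=0$. The distances from $J_r^jx$ to each point of $\Omega$ are nonincreasing, and hence $\{J_r^jx\}$ is Cauchy. Theorem 3.5 now gives (N). □

The restriction $a>3$ cannot be relaxed to $a\ge3$.

**Theorem 3.11.** *Let either $t_n=(n+1)/2$, which is the case $a=3$, or $t_1=1$ and $t_{n+1}=(1+\sqrt{1+4t_n^2})/2$. On $H=L^2(\mathbb R)\oplus\mathbb R$ there are an even convex function $f$ with $1$-Lipschitz gradient and a starting point such that (3.11), with $\varphi=0$ and $\lambda=1$, has no strongly convergent subsequence. The operator $\nabla f$ has property (N).*

*Proof.* The last assertion follows from Corollary 3.9. We prescribe the iterates and then construct $f$. Write $\alpha_n=(t_n-1)/t_{n+1}$.

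*Step 1: a helix.* Fix a real $b\in C_c^\infty(\mathbb R)$ with $\|b\|_2=1$. For $\sigma>0$ put

$$\phi(\tau)=b(\cdot-\tau/\sigma),\qquad k(s)=\langle\phi(s),\phi(0)\rangle,\qquad\psi(s)=-e^{-2s}\big(k''(s)+2k'(s)\big).$$

The function $k$ is smooth, even and compactly supported. Since $\psi'=e^{-2s}(4k'-k''')$, we have $\psi'(0)=0$ for every $\sigma$.

As $\sigma\to0$, the functions $u\mapsto\sigma^2\psi(\sigma u)$ have a common compact support and converge in $C^2$ to $u\mapsto\langle b'(\cdot-u),b'\rangle$. This limit has second derivative $-\|b''\|_2^2<0$ at $0$. By the Cauchy–Schwarz inequality, its absolute value at any $u\ne0$ is smaller than its value at $0$. We may therefore fix $\sigma$ so that

$$\psi'(0)=0,\qquad\psi''(0)<0,\qquad|\psi(s)|<\psi(0)\ \text{ for } s\ne0. \tag{3.14}$$

*Step 2: the late iterates.* For a constant $\nu$ to be chosen, put

$$X_n=\Big(1+\frac\nu{t_n}\Big)\phi(\log t_n),\qquad\Gamma_{n+1}=X_n+\alpha_n(X_n-X_{n-1})-X_{n+1}.$$

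We show that, for suitable $\nu$ and large $N$,

$$|\langle\Gamma_m,X_n\rangle|\le\langle\Gamma_n,X_n\rangle,\quad\forall m,n\ge N. \tag{3.15}$$

Let $r_1(\delta)=1-\delta/2$ in the first case of the theorem and $r_1(\delta)=\sqrt{1-\delta}$ in the second. Let $r_2(\delta)=r_1(\delta)\,r_1(\delta/r_1(\delta))$. For $\delta=1/t_m$ we have $t_{m-1}=r_1t_m$, $t_{m-2}=r_2t_m$ and $\alpha_{m-1}=r_1-\delta$. For a smooth function $Y$, define

$$\Lambda_\delta Y(s)=\frac4{\delta^2}\Big[Y(s+\log r_1)-Y(s)+(r_1-\delta)\big(Y(s+\log r_1)-Y(s+\log r_2)\big)\Big].$$

In both cases $r_1=1-\delta/2+O(\delta^2)$ and $1-2r_1+r_2=O(\delta^3)$. Taylor's formula shows that the bracket equals $-\frac{\delta^2}4(Y''+2Y')(s)+O(\delta^3)$. So $\Lambda_\delta Y(s)$ is smooth in $(s,\delta)$ near $\delta=0$, with $\Lambda_0Y=-(Y''+2Y')$.

Put $\epsilon=1/t_n$, $s=\log(t_m/t_n)$ and $k_1(s)=e^{-s}k(s)$. Then

$$4t_n^2\langle\Gamma_m,\phi(\log t_n)\rangle=\Psi(s,\epsilon):=e^{-2s}\big(\Lambda_\delta k(s)+\nu\epsilon\,\Lambda_\delta k_1(s)\big)\big|_{\delta=\epsilon e^{-s}}.$$

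There is a constant $S$ such that the left side vanishes whenever $m,n$ are large and $|s|\ge S$. On $|s|\le S$, the function $\Psi$ is smooth for small $|\epsilon|$. Moreover,

$$\Psi(s,0)=\psi(s),\qquad\partial_\epsilon\Psi(s,0)=\psi_0(s)+\nu e^{-3s}\big(k(s)-k''(s)\big),$$

where $\psi_0$ does not depend on $\nu$. The derivative of $e^{-3s}(k-k'')$ at $0$ is $-3(1-k''(0))\ne0$. We can thus choose $\nu$ so that $\partial_s\partial_\epsilon\Psi(0,0)=0$, and then $\partial_s\Psi(0,\epsilon)=O(\epsilon^2)$.

By (3.14), there are $s_0,c,K>0$ such that, for small $\epsilon$,

$$0<\Psi(s,\epsilon)\le\Psi(0,\epsilon)+K\epsilon^2|s|-cs^2\quad\text{for }|s|\le s_0,$$

and $|\Psi(s,\epsilon)|<\Psi(0,\epsilon)$ for $s_0\le|s|\le S$. If $m\ne n$, then $|t_m-t_n|\ge1/2$, so $|s|\ge\epsilon/4$ and $K\epsilon^2|s|\le cs^2$ for small $\epsilon$. This proves (3.15).

Fix such an $N\ge3$ and let $h(x)=\sup_{m\ge N}|\langle\Gamma_m,x\rangle|$. This is a continuous seminorm on $L^2(\mathbb R)$. By (3.15), $\Gamma_n\in\partial h(X_n)$ for all $n\ge N$.

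*Step 3: starting from rest.* Define $\varrho_0=\varrho_1=0$ and

$$\varrho_{n+1}=\varrho_n+\alpha_n(\varrho_n-\varrho_{n-1})+\mathbf 1_{\{n<N\}}.$$

This sequence is strictly increasing for $n\ge1$. It has a finite limit $\varrho_\infty$, because $\varrho_n+(t_n-1)(\varrho_n-\varrho_{n-1})$ is constant for $n\ge N$.

Put $g=(X_{N-1}-X_N)/(\varrho_N-\varrho_{N-1})$. For $0\le n\le N$, redefine $X_n$ as $X_N+(\varrho_N-\varrho_n)g$. This leaves $X_{N-1}$ and $X_N$ unchanged. For $R>0$, set

$$x_n=\big(X_n,\ R(\varrho_\infty-\varrho_n)\big)\in H,\qquad\hat g=(g,R),\qquad w_n=x_n+\alpha_n(x_n-x_{n-1}).$$

Then $x_0=x_1$. The vector $w_n-x_{n+1}$ equals $\hat g$ for $n<N$ and $(\Gamma_{n+1},0)$ for $n\ge N$. For $x=(X,\xi)\in H$, define the even convex function

$$\hat h(x)=\max\Big\{h(X),\ |\langle\hat g,x\rangle|-R^2\Big(\varrho_\infty-\frac{\varrho_N+\varrho_{N+1}}2\Big)\Big\}.$$

We have $\langle\hat g,x_n\rangle=R^2(\varrho_\infty-\varrho_n)+O(1)$, uniformly in $n$ and $R$. Take $R$ large. For $n\le N$, the second term is then the larger one at $x_n$, and $\langle\hat g,x_n\rangle>0$. For $n>N$, the second term is negative at $x_n$. Hence $w_n-x_{n+1}\in\partial\hat h(x_{n+1})$ for every $n\ge1$.

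Let $f(x)=\min_y\{\hat h(y)+\frac12\|x-y\|^2\}$ be the Moreau envelope of $\hat h$. It is even and convex, and $\nabla f=I-\operatorname{prox}_{\hat h}$ is $1$-Lipschitz. We have shown that $x_{n+1}=w_n-\nabla f(w_n)$. Finally, $x_n\rightharpoonup0$ and $\|x_n\|\to1$. □

## 4. Examples

The first two examples apply Theorem 3.8 to noncompact groups. The third extends Theorem 3.5 to projection methods, and the fourth shows that monotonicity is needed. In Examples 4.1 and 4.2, the problems are solvable, the operators are monotone and Lipschitz, and (1.2) holds.

**Example 4.1.** Let $G$ be the group of translations on $\ell^2(\mathbb Z)$. Lemma 3.6(i), with $x$ a coordinate vector, shows that Algorithm 1 converges in the supremum norm for every translation-invariant VIP. Since the iterates are bounded in $\ell^2$, they converge in $\ell^q$ for every $q>2$.

This can fail for $q=2$. Let $N_k=(k!)^2$ and $u_k=N_k^{-1/2}\mathbf 1_{[1,N_k]}$. If $g$ is translation by $j$, then $\langle u_k,gu_k\rangle=\max\{0,1-|j|/N_k\}$, which is nonnegative and nondecreasing in $k$. Also $|\langle u_k,gu_m\rangle|\le\sqrt{N_k/N_m}\le1/k$ for $k<m$. So $\{u_k\}$ is escaping.

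**Example 4.2.** Let $G$ consist of all permutations of the coordinates of $\ell^2$, and suppose that $\{u_k\}$ is escaping. Fix $k$ with $\epsilon_k<1/4$, and a finite set $S$ outside which $u_k$ has squared norm less than $1/8$. Every $g$ fixing $S$ pointwise satisfies $\langle u_k,gu_k\rangle>3/4$.

For large $m$, the vector $u_m$ is small on $S$. Moving its other significant coordinates far away gives such a $g$ with $\langle u_m,gu_m\rangle<1/2$. This contradicts (2.2). Hence Algorithm 1 converges in norm for every permutation-invariant VIP.

**Example 4.3.** Let $F$ be as in Lemma 2.5. Suppose that $S:H\to H$ satisfies, for some $c,K>0$,

$$\|Sx-q\|^2\le\|x-q\|^2-cF(Sx)+KF(q),\quad\forall x\in H,\ q\in\operatorname{dom}F. \tag{4.1}$$

Then $\{S^nx\}$ converges strongly for every $x$ if and only if $\partial F$ has property (N).

Indeed, (4.1) with $q\in\Omega$ gives $\sum_{n\ge1}F(S^nx)<\infty$. Combining (4.1) with Lemma 2.5(i) in the two possible orders gives

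$$\|Sx-J_{K/2}q\|^2\le\|x-q\|^2+KF(x),\qquad\|Sx-J_{c/2}q\|^2\le\|x-q\|^2+KF(q).$$

So late tails of $S$-orbits are uniformly close to $J_{K/2}$-orbits, and late tails of $J_{c/2}$-orbits are uniformly close to $S$-orbits. Theorem 3.5 completes the argument. We note two consequences.

First, let $\tilde F$ be lower semicontinuous and convex with $cF\le\tilde F\le KF$. Then $S=\operatorname{prox}_{\tilde F/2}$ satisfies (4.1). Hence $\partial F$ has property (N) exactly when $\partial\tilde F$ has it.

Second, let $C_1,\dots,C_m$ be closed convex sets with a common point. Put $F=\sum_i\operatorname{dist}^2(\cdot,C_i)$ and $S=P_{C_m}\cdots P_{C_1}$. If the $i$th projection moves the point by $\delta_i$, it increases the squared distance to $q$ by at most

$$-\delta_i^2+2\delta_i\operatorname{dist}(q,C_i)\le-\tfrac12\delta_i^2+2\operatorname{dist}^2(q,C_i).$$

Since $F(Sx)\le m^2\sum_i\delta_i^2$, inequality (4.1) holds with $c=1/(2m^2)$ and $K=2$. The map $\frac1m\sum_iP_{C_i}$ is a forward-backward step for $\partial F$. Thus cyclic projections converge strongly from every point if and only if averaged projections do. In particular, this property does not depend on the order of the sets.

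**Example 4.4.** Regard $H=C=L^2([1,2];\mathbb C)$ as a real Hilbert space, and put

$$q(x)=\frac{\max_{1\le r\le2}\big|\int_1^rx(s)\,ds\big|^2}{1+\|x\|^2},\qquad(Ax)(s)=q(x)\,is\,x(s).$$

Here $0<q(x)\le1$ for $x\ne0$, and $q$ has local Lipschitz constant at most $4\|x\|/(1+\|x\|^2)$. Multiplication by $is$ is skew-adjoint. Hence $A$ is odd, Lipschitz and pseudo-monotone, and $\Omega=\{0\}$.

Run Algorithm 1 with $\alpha_n=0$, $x_1\equiv1$ and $\gamma$ small, so that $\lambda_n=\gamma$. With $a_n=\gamma q(x_n)$ and $b_n=\gamma q(y_n)$,

$$y_n=(1-ia_ns)x_n,\qquad x_{n+1}=(1-ib_ns-a_nb_ns^2)x_n.$$

So $x_n=\exp(-i\tau_ns+h_n(s))$, where $\tau_n=\sum_{j<n}b_j$ and $\|h_n\|_{C^1}\le K\sum_{j<n}b_j(a_j+b_j)$ for an absolute constant $K$. As long as $\|h_n\|_{C^1}\le1$, integration by parts gives $a_n+b_n\le K\gamma(1+\tau_n)^{-2}$, after enlarging $K$.

Since $\sum_jb_j(1+\tau_j)^{-2}\le2$, induction shows that $\|h_n\|_{C^1}\le1$ for all $n$ when $2K^2\gamma\le1$. Therefore $\|x_n\|\ge1/e$, and the iterates do not converge strongly to the solution.

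**Remark 4.5.** For constant inertia, the clock in (3.4) is $T_n=(1-\alpha)^{-1}\sum_{j<n}\lambda_j$. This is consistent with Table 2 of [3], where the iteration counts are nearly proportional to $1-\alpha$, although (3.4) is not itself a statement about iteration counts.

Our equivalences concern convergence from all starting points. They give no rate, and they do not assert that two methods behave alike from one given point.
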